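# Minimax Regret against the Bayes Oracle in Multi-Modal Sensor Networks with Unknown Monotone Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-object detection in a network of $m$ limited range sensors, about $k$ of which observe an object. We ask how many more errors than the Bayes Oracle a detector must make when the distributions are unknown. Each sensor has a fixed number $d$ of modalities. We assume independent sensors without interference, a common continuous noise law with independent modalities, a likelihood ratio that is nondecreasing in each modality, and $k/m$ below a small constant.

When the noise law and the object density are known, the minimax excess is of exact order $\sqrt k$ for $d=1$ and $\min\{k,(k\log(m/k))^{1-1/d}\}$ for $d\ge2$. It is therefore $o(k)$ if and only if $k\gg(\log m)^{d-1}$.

We then remove all knowledge of the noise law and the density. For $d\ge3$ the order grows by exactly $\kappa k$, where $\kappa$ bounds the relative probability that an object leaves $d-1$ modalities below their noise medians. For $d=2$ this holds up to a logarithmic factor, and for $d=1$ the order becomes $k$.

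For $d\ge2$ our construction uses only ranks and also controls the false discovery rate in finite samples. With $m_1$ sensors observing objects, a broadcast version uses at most $2m_1+\mathrm{poly}(\varepsilon^{-1}\log m)$ expected messages, at an additional loss of order $\varepsilon m_1$.

## 1 Introduction

A sensor network (SNET) that searches for rare objects operates far in the tails of its sensing distributions. The signature of an object is seldom known before deployment, and neither is the noise at exceedance probabilities as small as the object density. Both may have to be learned from the snapshot in which the objects are sought.

Ermis and Saligrama [7] studied such local information problems, in which each object is visible to only a few sensors. They reduced multi-modal readings to scalar statistics through the likelihood ratio, and ran a distributed Benjamini-Hochberg (BH) procedure [3] to control the false discovery rate (FDR). Their statistic requires nominal distributions under both hypotheses. They asked whether the Bayes Oracle can be matched without knowing the object density or the precise signature. They also proposed that performance and communication should be governed by the number of objects, whatever the size of the network.

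In this paper we answer their question quantitatively, in their ideal sensing model with monotone signatures and a common noise law that is independent across modalities. Additional modalities have two opposite effects. They make the signature harder to learn: the excess error is independent of the network size for one modality, and necessarily depends on it for two or more. They also make the noise learnable, because sensors that are quiet in the other modalities form a reference sample for the remaining one. We determine the order of both effects, apart from a logarithmic gap for two modalities with unknown noise.

The paper is organized as follows. Section 2 discusses the performance criteria, earlier work and our contributions, and Section 3 gives the model. Section 4 treats calibrated sensors, and Section 5 treats uncalibrated sensors. Section 6 presents the distributed algorithm, and Section 7 concludes. The longer proofs are in the appendix.

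## 2 Discussion of Performance Metrics and Contributions

Following [7], we count false alarms plus misses. The Bayes Oracle knows both distributions and the object density, and minimizes the expectation of this count. The *regret* of a detector is its expected count minus that of the Oracle. A detector that never declares an object has regret at most $k$, the expected number of sensors that observe one. A useful guarantee must therefore be small compared with $k$. We also consider the FDR, the expected fraction of declarations that are false.

### 2.1 Earlier Strategies

Asymptotic Bayes optimality of BH under sparsity is known in parametric scalar models [4]. Chi [5] studied multivariate p-values. BONuS [16] learns a multivariate statistic with finite-sample FDR control when the null is known. Conformal methods [2, 17] replace the known null by a sample guaranteed to be free of objects.

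Without such a sample, Roquain and Verzelen [18] found the sparsity at which oracle BH can be mimicked for a Gaussian null with unknown mean and variance. Zhao and Nguyen [19] allow nonparametric nulls for several independent statistics. They obtain asymptotic FDR control with rectangular regions, for the different task of finding features that are non-null in every statistic.

Our calibration uses two existing ideas. Estimating a background by a product of control counts is the ABCD method of particle physics; see [14]. Identification of mixtures through independent coordinates and tail restrictions is developed in [9, 11, 13].

The exponent $1/d$ is familiar from lower layers and isotonic regression [6, 10]. To our knowledge, the minimax regret of sparse multivariate monotone detection has not been determined, even with a known null.

### 2.2 Contributions

Our first contribution is the exact order of this regret for every fixed $d$, when the noise law and the density are known (Theorem 4.1). Uniform deviation bounds lose a logarithmic factor at $d=2$ [6]. We avoid that loss with a local rule.

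Our second contribution is an upper bound on the false alarms of all monotone decision regions at once, computed without a noise model or a clean sample (Theorem 5.3). For $d\ge2$ it gives finite-sample FDR control. Together with a lower bound, it gives the minimax regret of uncalibrated sensors, in exact order for $d\ge3$ (Theorem 5.5).

Our third contribution is a broadcast implementation whose overhead is polylogarithmic in $m$ at fixed accuracy (Theorem 6.1). All of these results are for the models of the next section.

## 3 Setup

There are $m\ge3$ sensors with independent readings $X_s\in\mathbb R^d$, whose marginals have no atoms. Sensor $s$ is *significant* ($H^s=H_1$) if it observes an object, and *null* otherwise. There are $m_1$ significant sensors and $m_0=m-m_1$ null sensors. The null sensors share a law $\mu_0=\mu_0^1\otimes\cdots\otimes\mu_0^d$, and we write $p_j(a)=\mu_0^j(a,\infty)$.

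Inequalities between vectors are coordinatewise, and $x^{-j}$ omits coordinate $j$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$.

A Borel set $A$ is *increasing* if $x\in A$ and $y\ge x$ imply $y\in A$. Let $N(A)$, $V(A)$ and $Z(A)$ count all, null and significant readings in $A$. Declaring the sensors in $A$ makes $\mathrm{Err}(A)=m_1+2V(A)-N(A)$ errors.

### 3.1 Mathematical Modeling of the Objects

**Random Model:** Each sensor is independently significant with probability $\pi$. A significant reading has law $\mu_1$, and $\phi=d\mu_1/d\mu_0$ is nondecreasing in every coordinate. The Oracle declares the sensors in the increasing set $\{\pi\phi>1-\pi\}$.

Let $e_s(x)$ be the probability that a detector disagrees with the Oracle at sensor $s$, given $X_s=x$. The posterior of $H^s$ depends only on $X_s$, so the regret is

$$\mathrm{Reg}=\sum_s\int|\pi\phi(x)-(1-\pi)|\,e_s(x)\,\mu_0(dx).\tag{1}$$

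**Fixed Model:** The set of significant sensors is arbitrary. Each has its own law, subject to

$$\Pr\{X_s^j>a,\ X_s^{-j}\le q^{-j}\}\ge p_j(a)\Pr\{X_s^{-j}\le q^{-j}\}\quad\text{for all }j,a,q.\tag{2}$$

Condition (2) holds in the additive model of [7], $X_s=\theta_s+\nu_s$ with $\nu_s\sim\mu_0$, for arbitrary $\theta_s\ge0$. It also holds for nondecreasing $\phi$, by Chebyshev's association inequality in $x^j$. Thus the random model, conditioned on the hypotheses, is a fixed model.

**Leakage:** For $0<\eta\le1/2$, let $q(\eta)$ be the vector of smallest $\eta$-quantiles of the $\mu_0^j$. Define

$$\kappa(\eta)=\max_j\frac1{m_1\eta^{d-1}}\sum_{s:\,H^s=H_1}\Pr\{X_s^{-j}\le q(\eta)^{-j}\},$$

with value zero if $m_1=0$. In the random model the average over $s$ is replaced by the probability under $\mu_1$. Leakage compares how often significant and null sensors look quiet in $d-1$ modalities.

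## 4 Detection with Calibrated Sensors

In this section $\pi$ and $\mu_0$ are known, and only $\phi$ is unknown. Put $L=\log(em/k)$ and

$$\rho_1(k)=\sqrt k,\qquad\rho_d(k)=\min\{k,(kL)^{1-1/d}\}\quad(d\ge2).$$

**Theorem 4.1** *Let $d\ge1$ and $1\le k\le cm$. In the random model with $\pi\le k/m$, the minimax regret of detectors that know $\pi$ and $\mu_0$ is of order $\rho_d(k)$. For $d\ge2$ the lower bound already holds among models with $\kappa(1/2)=0$.*

Proof: See appendix. ∎

**Remark:** The minimax regret is $o(k)$ exactly when $k/(\log m)^{d-1}\to\infty$. For $d\ge2$, no fixed number of objects suffices to learn the signature in networks of every size.

For $k\le(\log m)^{d-1}$ the order is attained by declaring nothing. Otherwise it is attained by the following rule, which selects a scale locally, in the spirit of Lepski [15].

**Diagonal Rule:** Transform each modality increasingly so that its null law is standard logistic. For a sensor with reading $x$, let $B_h^\pm=x\pm(h,2h]^d$. Let $N_h^\pm$ count the other readings in these boxes, and put

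$$b_h^\pm=2(m-1)(1-\pi)\mu_0(B_h^\pm),\qquad D=16^d.$$

For $h=1,\frac12,\frac14,\ldots$ in turn:

1. If $N_h^-\ge b_h^--D\sqrt{b_h^-}$, decide $H_1$ and stop.
2. Otherwise, if $N_h^+\le b_h^++D\sqrt{b_h^+}$, decide $H_0$ and stop.

The rule stops at the latest when $b_h^-\le D^2$. Here $b_h^\pm$ is the expected count at which the Oracle is indifferent. Thus a sensor declares an object when even weaker readings are not clearly on the null side.

## 5 Detection with Uncalibrated Sensors

From now on $\pi$, $\mu_0$ and the signatures are all unknown. Until Section 5.3 we work in the fixed model with $d\ge2$.

### 5.1 Proposed False Alarm Bound

We need two deviation bounds. Let $M(B)=E\,N(B)$ and

$$\Lambda=\Big(\sqrt{\log(8m^2(m+1)^{2d})}+\sqrt{2d}\Big)^2\asymp\log m.$$

**Lemma 5.1** *With probability at least $1-1/(4m^2)$, every product of intervals $B$ satisfies $|\sqrt{N(B)}-\sqrt{M(B)}|\le\sqrt\Lambda$.*

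Proof: See appendix. ∎

Let $\ell(v)=1$ for $d\ge3$, and $\ell(v)=\log(e+v/\log m)$ for $d=2$. Define

$$r(v)=\big(v\log(em/v)\big)^{1-1/d}\ell(v)+(\log m)^{d-1}$$

on $(0,m]$, extended continuously to $0$ and as a constant beyond $m$.

**Lemma 5.2** *There is $C_0=C_0(d)$ such that, with probability at least $1-1/(4m^2)$, every increasing $A$ satisfies*

$$|V(A)-m_0\mu_0(A)|\le C_0\,r(m_0\mu_0(A)).$$

Proof: See appendix. ∎

It remains to bound $m_0\mu_0(A)$ from the data. For $q\in\mathbb R^d$ define the control regions

$$Q=\{x\le q\},\qquad Q_j(a)=\{x:x^j>a,\ x^{-j}\le q^{-j}\}.$$

Let $D_q=(\sqrt{N(Q)}-\sqrt\Lambda)_+^2$. Let $\alpha_j$ be the measure on $(-\infty,\infty]$ with

$$\alpha_j(a,\infty]=\big(\sqrt{N(Q_j(a))}+\sqrt\Lambda\big)^2.$$

Write $\bar A$ for $A$ together with all points that have a coordinate $+\infty$. Our bound is

$$\hat v(A)=\min\Big\{m,\ \inf_{q:\,D_q>0}\frac{(\alpha_1\otimes\cdots\otimes\alpha_d)(\bar A)}{D_q^{\,d-1}}\Big\},\qquad\bar V(A)=\hat v(A)+C_0\,r(\hat v(A)).$$

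**Theorem 5.3** *In the fixed model with $d\ge2$, on the events of Lemmas 5.1 and 5.2, every increasing $A$ satisfies the following.*

*(a) $V(A)\le\bar V(A)$.*

*(b) If $m_1\le m/2$, then for every $\eta\in(0,1/2]$,*

$$\bar V(A)\le V(A)+C\big[\kappa(\eta)m_1+\eta^{-d}r(V(A))\big].$$

Proof: See appendix. ∎

### 5.2 Error Performance and FDR Control

As with other simultaneous false alarm bounds [8], we may choose the region after seeing the data. Consider the regions $\bigcup_{s\in I}\{x\ge X_s\}$ for sets of sensors $I$. We define two detectors.

- The *minimum error detector* $\hat A_0$ maximizes $N(A)-2\bar V(A)$.
- The *FDR detector* $\hat A_\gamma$ maximizes $N(A)-\bar V(A)$ subject to $\bar V(A)\le(\gamma-m^{-2})N(A)$.

Declaring nothing is always allowed and has score zero. Both detectors depend only on the ranks within each modality. Neither takes $\eta$ as an input.

**Theorem 5.4** *Consider the fixed model with $d\ge2$, and let $0<\gamma\le1/2$.*

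*(a) The detector $\hat A_\gamma$ has $FDR\le\gamma$.*

*(b) Suppose $m_1\le m/2$. With probability at least $1-m^{-2}$, the following hold for every $\eta\in(0,1/2]$, with $\Delta=C[\kappa(\eta)m_1+\eta^{-d}r(m_1)]$. First,*

$$\mathrm{Err}(\hat A_0)\le\min\Big\{m_1,\ \min_{A\text{ increasing}}\mathrm{Err}(A)+\Delta\Big\}.$$

*Second, $Z(\hat A_\gamma)\ge Z(A)-\Delta$ for every increasing $A$ with $V(A)+\Delta\le\gamma N(A)$.*

Proof: If $\gamma\le m^{-2}$, then $\hat A_\gamma$ declares nothing. Otherwise Theorem 5.3(a) bounds its false fraction by $\gamma-m^{-2}$ outside an event of probability at most $m^{-2}$. This proves (a).

For (b), an error minimizer has $V(A)\le m_1$, and so does any $A$ with $V(A)\le\gamma N(A)$. Shrinking $A$ to the region generated by the readings it contains changes no count. Theorem 5.3(b) then gives $\bar V(A)\le V(A)+\Delta/2$, and we may take $\Delta\ge2$.

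By Theorem 5.3(a), $\mathrm{Err}(\hat A_0)$ is at most $m_1$ minus the score of $\hat A_0$. Comparing that score with zero and with the score of $A$ gives the first claim. In the second claim $A$ is feasible, so $Z(\hat A_\gamma)\ge N(A)-\bar V(A)\ge Z(A)-\Delta$. ∎

The competitor in (b) may choose its region knowing every hypothesis. Note that $\hat A_\gamma$ declares either no sensors or at least of order $(\log m)^{d-1}$ sensors.

**Remark:** In the additive model, suppose two modalities have Gaussian noise, and every significant sensor receives at least $\theta_0>0$ noise standard deviations in both. With $\Phi$ the standard normal distribution function,

$$\kappa(\eta)\le\Phi(\Phi^{-1}(\eta)-\theta_0)/\eta\to0\quad\text{as }\eta\to0.$$

For any fixed $\theta_0$, however small, the loss is therefore $o(m_1)$ whenever $(\log m)^{d-1}\ll m_1\le m/2$. The detector is not told that any noise is Gaussian.

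### 5.3 Optimality Results

Let $R(k,\kappa)$ be the minimax regret over all random models with $\pi\le k/m$ and $\kappa(1/2)\le\kappa$, when $\pi$, $\mu_0$ and $\phi$ are unknown. For $d=1$ the leakage is always one.

**Theorem 5.5** *Let $1\le k\le cm$ and $0\le\kappa\le1$. For $d\ge3$,*

$$R(k,\kappa)\asymp\kappa k+\min\big\{k,\ (k\log(em/k))^{1-1/d}\big\}.$$

*For $d=2$,*

$$c\,[\kappa k+\rho_2(k)]\le R(k,\kappa)\le C\,[\kappa k+\rho_2(k)\log(e+k/\log m)].$$

*In both cases the single detector $\hat A_0$ attains the upper bound for all $k$ and $\kappa$. For $d=1$, $R(k,1)\asymp k$.*

Proof: See appendix. ∎

Thus, with at least three modalities and $\kappa\le\rho_d(k)/k$, exact knowledge of the noise law and the object density improves the minimax regret by only a constant factor.

## 6 Distributed Detection Algorithm

We count broadcast messages as in [7], but a message may now carry one real number. In a *timer round*, the participating sensors draw independent uniform timers in $[0,1]$ and act in timer order. Fix $0<\varepsilon\le1/32$ and $K=\lceil C\varepsilon^{-2}\log m\rceil$.

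**Distributed Algorithm:**

1. For each modality, run $K$ timer rounds in which a sensor broadcasts its reading if it exceeds all readings heard in that round. Run $K$ more rounds with the order reversed. The broadcast values divide each axis into points and open gaps. Products of these pieces are called cells.
2. For each cell, run a timer round among its sensors, in which the first $K$ broadcast their timers. If fewer than $K$ speak, let $\underline n=\bar n$ be their number. Otherwise, with $T$ the $K$th timer, put $\underline n=K/(T\sqrt{1+\varepsilon})$ and $\bar n=(1+\varepsilon)\underline n$. This is the estimator of [1].
3. Each sensor computes either detector of Section 5.2, over increasing unions of cells and with the coordinates of $q$ restricted to broadcast values. It replaces $N(Q_j(a))$ by the sum of $\bar n$ over the cells meeting $Q_j(a)$. It replaces $N(Q)$ and $N(A)$ by sums of $\underline n$.
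4. The sensors in the selected region announce their decisions.

**Theorem 6.1** *Under the assumptions of Theorem 5.4, the distributed detectors satisfy its conclusions with*

$$\Delta=C\big[\kappa(\eta)m_1+\eta^{-d}(r(m_1)+\varepsilon m_1)\big].$$

*The expected number of messages is at most $2m_1+C\varepsilon^{-2d-2}(\log m)^{2d+1}$.*

Proof: See appendix. ∎

## 7 Conclusion

For monotone signatures and independent modalities, we quantified how closely a network can approach the Bayes Oracle. With $d\ge2$, learning the signature costs of order $\min\{k,(k\log(m/k))^{1-1/d}\}$ errors. For $d\ge3$, learning the noise and the density as well adds only the leakage term.

The logarithmic gap for two uncalibrated modalities remains open. We have not treated interference from distant objects or dependent noise. Nor have we optimized constants or the computation of the region.

# Appendix

## Preliminaries

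**Chernoff bound.** If $N$ is a sum of independent Bernoulli variables with mean $\mu$, then $\Pr\{N\ge n\}\le e^{-(\sqrt n-\sqrt\mu)^2}$ for $n\ge\mu$. The same bound holds for $\Pr\{N\le n\}$ when $0\le n\le\mu$.

**Domination.** Suppose finite measures on $(-\infty,\infty]$ satisfy $\beta_j(a,\infty]\le\beta'_j(a,\infty]$ for all $j$ and real $a$. Then $(\otimes\beta_j)(\bar A)\le(\otimes\beta'_j)(\bar A)$ for increasing $A$. Indeed, sections of $\bar A$ are rays, so the factors can be replaced one at a time. Taking $\beta'_j=(1+\sigma)\mu_0^j+b\delta_\infty$ with $0\le\sigma,b\le C$ gives

$$\beta_j(a,\infty]\le(1+\sigma)p_j(a)+b\ \ \forall j,a\quad\Longrightarrow\quad(\otimes\beta_j)(\bar A)\le(1+C\sigma)\mu_0(A)+Cb.\tag{3}$$

**The function $r$.** It is nondecreasing. For $t\ge1$ and $\delta>0$,

$$r(tv)\le Ct\,r(v),\qquad r(v)\le\delta v+C_\delta(\log m)^{d-1},\qquad\sqrt{v\log m}\le Cr(v)\ \ (v\le m).\tag{4}$$

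The second bound follows from Young's inequality. For the third, consider $v\le\sqrt m$ and $v>\sqrt m$ separately.

The same split gives two facts for $d\ge2$. If $k\le(\log m)^{d-1}$, then $\rho_d(k)\asymp k$. Otherwise $(\log m)^{d-1}\le C(kL)^{1-1/d}\asymp\rho_d(k)$.

## Proof of Theorem 4.1

**Upper bound.** Let $\psi$ be the logistic density. In the transformed coordinates put

$$\lambda(x)=m(1-\pi)\prod_j\psi(x^j)\asymp me^{-\|x\|_1},\qquad g=\frac{\pi\phi}{1-\pi}-1.$$

The function $g\ge-1$ is nondecreasing, and (1) reads $\mathrm{Reg}=\int\lambda|g|\,e(x)\,dx$, where $e=e_s$ for every $s$. Also $b_h^\pm\asymp\lambda(x)h^d$ and $EN_h^\pm=b_h^\pm(1+\bar g/2)$, where $\bar g$ is the $\mu_0$-average of $g$ over the box.

Along the line $x+t\mathbf 1$ the Oracle switches its decision at most once. Let $t(x)$ be the parameter distance from $x$ to that switch, truncated at $1$, and equal to $1$ if there is no switch. Put

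$$G=\min\{|g(x)|,1\},\qquad\zeta=G^2\lambda(x)t(x)^d.$$

*Step 1: $e(x)\le C\min\{1,\zeta^{-4}\}$.* We may assume that $\zeta$ is large. Call a scale $h$ reliable if $G^2\lambda(x)h^d\ge\sqrt\zeta$. The rule examines the reliable scales first.

Suppose $g(x)\le0$. Every lower box has $\bar g\le-G$. At a reliable scale, test 1 therefore passes with probability at most $\exp(-cG^2\lambda h^d)$. These probabilities sum to at most $Ce^{-c\sqrt\zeta}$.

If none of these tests passes, an error requires test 2 to fail at every reliable scale. At least $n=(\log_2\zeta)/(2d)-2$ reliable scales have $2h<t(x)$. Their upper boxes have $\bar g\le0$, so each such failure has probability at most $D^{-2}$ by Chebyshev's inequality.

The boxes are disjoint, and multinomial counts are negatively associated [12]. In particular, the probability that all the counts lie above given thresholds, or that all lie below them, is at most the product of the individual probabilities. Here that product is at most $D^{-2n}\le C\zeta^{-4}$.

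If $g(x)>0$, exchange the two tests. Every upper box has $\bar g\ge G$. A lower box with $2h<t(x)$ has $\bar g\ge0$, so its count dominates a binomial variable of mean $b_h^-$. The same bounds follow.

*Step 2: large $g$.* The decision $H_0$ is possible only at scales with $b_h^->D^2$, where $b_h^+\ge c$. For $g(x)\ge C$, test 2 passes at such a scale with probability at most $e^{-cg(x)b_h^+}$. Summing over scales gives $e(x)\le Ce^{-cg(x)}$. For these $x$ we take the geometric mean with Step 1. In all cases we obtain

$$\mathrm{Reg}\le C\int\lambda G\min\{1,\zeta^{-2}\}\,dx.\tag{5}$$

*Step 3: integration.* Let $a=\max\{1/2,1-1/d\}$ and $S=\{g\ge-1/2\}$. The set $S$ is increasing, and $\int_S\lambda\le2\int\lambda(1+g)\le2k$.

First consider points with $t(x)=1$. On $S$ the integrand of (5) is at most $\min\{\lambda,\sqrt\lambda\}\le\lambda^a$. Off $S$ it is at most $C\min\{\lambda,1/\lambda\}$, which integrates to at most $C(\log m)^{d-1}$.

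The other points have the form $x_0\pm t\mathbf 1$, with $x_0$ a switch and $t<1$. There $\lambda\asymp\lambda_0=\lambda(x_0)$, and on each side $G$ is nondecreasing in $t$. With $z(t)=G\sqrt{\lambda_0t^d}$, one side contributes at most

$$C\int_0^1\min\big\{\lambda_0,\ \sqrt{\lambda_0}\,t^{-d/2}\min(z,z^{-3})\big\}\,dt.$$

This is at most $C\lambda_0^a$ in each of three cases.

- For $d=1$, use $\min(z,z^{-3})\le1$.
- For $d\ge3$, use the same bound and split the integral at $t=\lambda_0^{-1/d}$.
- For $d=2$, we have $z(2t)\ge2z(t)$. Each set $\{2^i\le z<2^{i+1}\}$ therefore has $dt/t$-measure at most $\log2$, and $\sum_{i\in\mathbb Z}\min(2^i,2^{-3i})<\infty$.

The unit segment above $x_0$ lies in $S$, so $\lambda_0^a$ is at most $C$ times the integral of $\lambda^a1_S$ along the line. Integrating over lines gives

$$\mathrm{Reg}\le C\int_S\lambda^a+C(\log m)^{d-1}.$$

Write $x=(x^1,y)$ and $f(y)=\int\lambda1_S\,dx^1$. Sections of $S$ are rays, and $\int_t^\infty\psi^a\le C(\int_t^\infty\psi)^a$. Hence $\int_S\lambda^a\le C\int f^a$.

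Now $\int f\le2k$ and $f(y)\le me^{-\|y\|_1}$. We apply Hölder's inequality on $\|y\|_1\le2L$ and the pointwise bound elsewhere. This gives $\int f^a\le Ck^aL^{(d-1)(1-a)}$, which is $C\sqrt k$ for $d=1$ and $C(kL)^{1-1/d}$ for $d\ge2$.

**Lower bound, $d\ge2$.** We use a hypercube of alternatives, as in Assouad's method. Take $\pi=k/m$ and standard exponential null marginals. Put

$$y=\min\{L/4,k^{1/(d-1)}\}\ge1,\qquad\delta=(y^{d-1}/k)^{1/d}\le1,\qquad J=\lceil y/\delta\rceil.$$

Partition $[a,\infty)^d$, with $a$ chosen below, into cubes $a\mathbf 1+\delta n+[0,\delta)^d$, $n\in\mathbb Z_{\ge0}^d$. The level of a cube is $\sum_jn^j$. The number of cubes at level $J$ is

$$n_J=\binom{J+d-1}{d-1}\asymp(y/\delta)^{d-1}=k\delta\asymp\rho_d(k).$$

These cubes have a common null mass $\beta$. Pair them, leaving one out if necessary. For a choice $\omega$ of one cube from each pair, let $A_\omega$ consist of the chosen cubes and all cubes of higher level. It is increasing, and its null mass $v$ does not depend on $\omega$.

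At $a=0$ we have $v\ge e^{-\delta(J+1)}\ge e^{-L/4-2}$, and shifting by $a$ multiplies $v$ by $e^{-da}$. Since $k\le cm$, we can choose $a\ge\log2$ with $v=\pi/3$. Let $\phi=1_{A_\omega}/v$. Then $\pi\phi=3\cdot1_{A_\omega}$ and $\kappa(1/2)=0$.

Since $\delta J\ge1$, level $J+i$ has between $n_J$ and $n_J(1+\delta i)^{d-1}$ cubes, each of mass $\beta e^{-\delta i}$. Thus $v\asymp n_J\beta/\delta$, and so $m\beta\asymp1$. A pair has probability $(5-2\pi)\beta\le1/2$ under every $\omega$. It therefore contains exactly one reading with probability at least $c$.

Choose $\omega$ uniformly. The likelihood factorizes over pairs. Given all the data, the cube holding the only reading of a pair is the chosen one with probability $(4-\pi)/(5-2\pi)\in[1/2,5/6]$. Any decision at that sensor thus disagrees with the Oracle with probability at least $1/6$.

In these models $|\pi\phi-(1-\pi)|$ is at least half the mixture density $1-\pi+\pi\phi$. By (1), the regret is at least half the expected number of disagreements. Its average over $\omega$ is therefore at least $cn_J$.

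**Lower bound, $d=1$.** Take $\pi=k/m$ and a uniform null on $[0,1]$. Let $W$ be the top interval of length $\pi/8$, and $B$ the adjacent interval of length $\pi/2$. For $\xi=c/\sqrt k\le1/2$, set $\pi\phi=(1-\pi)(1\pm\xi)$ on $B$ and $\phi=0$ below $B$. Spread the remaining mass uniformly on $W$. There $\pi\phi\ge2$, so both choices of $\phi$ are nondecreasing.

The two mixtures have squared Hellinger distance $O(\pi\xi^2)$. For small $c$, the laws of the other $m-1$ readings are therefore within total variation $1/2$. At each $x\in B$ the two values of $e_s(x)$ then sum to at least $1/2$. By (1), one of the regrets is at least $c\xi k\asymp\sqrt k$. ∎

## Proof of Lemma 5.1

Divide each axis into $m$ intervals, each of mass one under the corresponding marginal of $M$. This grid generates at most $(m+1)^{2d}$ boxes. By the Chernoff bound, all of them satisfy $|\sqrt N-\sqrt M|\le\sqrt\Lambda-\sqrt{2d}$ with the stated probability. Any box lies between two grid boxes whose $M$-masses differ by at most $2d$. ∎

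## Proof of Lemma 5.2

By the quantile transformation we may take the null readings uniform on $(0,1)^d$ and $A$ decreasing. Write $|A|$ for volume. Fix an integer $1\le k\le m_0$, put $v=k/m_0$ and $L=\log(em/k)$, and consider the sets with $|A|\le v$.

At level $i\ge0$, let $\delta=2^{-i}$ and cut each axis at the points $v(e^{l\delta}-1)$, $l\ge0$. These grids are nested and have at most $2^{i+1}L$ intervals per axis. Let $A_i^-$ be the union of the cells contained in $A$, and $A_i^+$ the union of the cells meeting $A$.

Let $f(t)=e^\delta(t+v)-v$, applied coordinatewise. Any two points $y,z$ of a cell satisfy $y\le f(z)$. Hence, outside the set where some coordinate is at most $f(0)$, we have $A_i^+\subset f(A)$ and $A\subset f(A_i^-)$. It follows that

$$|A_i^+|\le e^{d\delta}|A|+d\,f(0),\qquad|A|\le e^{d\delta}|A_i^-|+d\,f(0).$$

Thus $m_0|A_i^+\setminus A_i^-|\le Ck2^{-i}$.

A grid with $n$ intervals per axis has at most $4^{n^{d-1}}$ decreasing unions of cells, since each two-dimensional slice is described by a lattice path. Put $J_i=(2^iL)^{d-1}$, and let $I\ge0$ be the least integer with $J_I\ge k2^{-I}$.

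Consider the sets $A_0^-$, the sets $A_i^-\setminus A_{i-1}^-$ for $1\le i\le I$, and $A_I^+\setminus A_I^-$. At level $i$ there are at most $e^{CJ_i}$ possibilities, each with expected null count at most $Ck2^{-i}$. By Bernstein's inequality, their counts deviate from their means by at most

$$C\Big(\sqrt{k2^{-i}(J_i+\log m)}+J_i+\log m\Big).$$

For large $C$ this holds simultaneously over all $k$, levels and sets with the required probability. We sum over levels and bound the remainder $A\setminus A_I^-$ by $A_I^+\setminus A_I^-$. This gives

$$\big|V(A)-m_0|A|\big|\le C\Big(\sum_{i=0}^I\sqrt{k2^{-i}J_i}+J_I+\sqrt{k\log m}+(I+1)\log m\Big).$$

By the minimality of $I$, we have $J_I\le C[(kL)^{1-1/d}+L^{d-1}]$.

For $d\ge3$ the terms of the sum increase geometrically, so the sum is at most $CJ_I$. Also $(I+1)\log m\le C(\log m)^2$.

For $d=2$ the sum equals $(I+1)\sqrt{kL}$, and $I+1\le C\log(e+k/L)\le C\ell(k)$. Also $\ell(k)\log m\le C(\sqrt{k\log m}+\log m)$.

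By (4), the deviation is at most $Cr(k)$ in both cases. Taking $k=\max\{1,\lceil m_0|A|\rceil\}$ finishes the proof. ∎

## Proof of Theorem 5.3

Write $u=m_0\mu_0(A)$, $w_j=1-p_j(q^j)$ and $w=\prod_jw_j$.

**(a)** Fix $q$ with $D_q>0$, and let $T_j=M(\{x^{-j}\le q^{-j}\})$. Null sensors satisfy (2) with equality. By Lemma 5.1 and (2),

$$\alpha_j(a,\infty]\ge M(Q_j(a))\ge T_jp_j(a),\qquad D_q\le M(Q)=T_j-M(Q_j(q^j))\le T_jw_j.$$

The null sensors alone give $T_1\ge m_0\prod_{j\ge2}w_j$. By domination,

$$\frac{(\otimes\alpha_j)(\bar A)}{D_q^{\,d-1}}\ge\mu_0(A)\frac{\prod_jT_j}{\prod_{j\ge2}T_jw_j}\ge u.$$

Thus $\hat v(A)\ge u$, and Lemma 5.2 gives $V(A)\le\bar V(A)$.

**(b)** Suppose that some $q$, $0\le\sigma\le C$ and $b\ge0$ satisfy

$$\alpha_j(a,\infty]\le m_0\frac w{w_j}\big[(1+\sigma)p_j(a)+b\big]\ \ \forall j,a,\qquad D_q\ge\frac{m_0w}{1+\sigma}>0.\tag{6}$$

Then

$$\hat v(A)\le u+C(\sigma u+m_0b).\tag{7}$$

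For $b\le1$ this follows from (3) and $\prod_j(w/w_j)=w^{d-1}$. For $b>1$ it follows from $\hat v\le m\le2m_0$.

We claim that $\hat v(A)\le u+\Gamma$, where $\Gamma=C[\kappa(\eta)m_1+\eta^{-d}r(u)]$. If $m_0(\eta/2)^d<64\Lambda$, this follows from $\hat v\le m$.

Otherwise take any $q\le q(\eta)$ with all $w_j\ge\eta/2$, and put $\tau=\min\{1/2,\ 4\sqrt{\Lambda/(wu)}\}$. Since $u\le m_0$, we have $\sqrt\Lambda\le\tau\sqrt{m_0w}/4$. Lemma 5.1 gives

$$D_q\ge(\sqrt{m_0w}-2\sqrt\Lambda)^2\ge(1-\tau)m_0w,\qquad\alpha_j(a,\infty]\le(1+\tau)M(Q_j(a))+8\Lambda/\tau.$$

By the definition of leakage,

$$M(Q_j(a))\le m_0(w/w_j)p_j(a)+\kappa(\eta)m_1\eta^{d-1}.$$

Hence (6) holds with $\sigma=2\tau$ and $m_0b=C[\kappa(\eta)m_1+\Lambda\eta^{1-d}/\tau]$. Both $\tau u$ and $\Lambda\eta^{1-d}/\tau$ are at most $C\eta^{-d}(\sqrt{u\Lambda}+\Lambda)$. The claim follows from (7) and (4).

By (4), $r(\hat v(A))\le r(2u)+r(2\Gamma)\le C\Gamma$, so $\bar V(A)\le u+C\Gamma$. Finally, Lemma 5.2 gives $u\le V(A)+C_0r(u)$. By (4) this implies $u\le2V(A)+C(\log m)^{d-1}$, and hence $r(u)\le Cr(V(A))$. ∎

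## Proof of Theorem 5.5

**Upper bounds.** For $d=1$, declaring nothing has regret at most $k$.

For $d\ge2$, condition on the hypotheses and apply Theorem 5.4(b) with $\eta=1/2$. The Oracle's region is increasing, and $E\,r(m_1)\le Cr(k)$ by (4). The exceptional events contribute at most $m(m^{-2}+\Pr\{m_1>m/2\})\le C$. The regret is therefore at most $C\min\{k,\ \kappa k+r(k)\}$. The facts following (4) give the stated bounds.

**Lower bounds.** For $d\ge2$, Theorem 4.1 gives $R(k,\kappa)\ge c\rho_d(k)$. It remains to prove $R(k,\kappa)\ge c\kappa k$ for $\kappa>0$.

Let $\pi=k/m\le1/4$, let $\mu_0$ be uniform on $[0,1]^d$, and put

$$B=\{x^1>1-\pi\kappa/3\},\qquad W=B\cap\{x^j>1/2\text{ for all }j\ge2\}.$$

The first model has $\mu_1=\kappa\mu_0(\cdot\mid B)+(1-\kappa)\mu_0(\cdot\mid W)$. Its likelihood ratio is nondecreasing and its leakage is $\kappa$.

The second model has $\pi'=\pi(1-\kappa)$, $\mu_1'=\mu_0(\cdot\mid W)$, and

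$$(1-\pi')\mu_0'=(1-\pi)\mu_0+\pi\kappa\,\mu_0(\cdot\mid B).$$

Here $\mu_0'$ is a product law, and the likelihood ratio is proportional to $1_W$. The leakage is zero because $\mu_0'(B)<1/2$.

The readings have the same law in the two models. On $B\setminus W$, the posterior probability of $H_1$ is at least $3/4$ in the first and zero in the second. This set has probability at least $\pi\kappa/2$. By (1), the two regrets of any detector sum to at least $\kappa k/4$.

For $d=1$, take $\kappa=1$ and apply the same argument on $B$. ∎

## Proof of Theorem 6.1

**The sketches.** Condition on the readings. In a round of step 1, the sensors of ranks $i+1,\ldots,i'$ are all silent exactly when the earliest timer among the top $i'$ belongs to the top $i$. This has probability $i/i'$.

Consequently, except with probability $2dm(1+\varepsilon)^{-K}$, every gap contains at most $\varepsilon$ times as many readings as lie above it, and at most $\varepsilon$ times as many as lie below it.

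In step 2, the Chernoff bound for the number of timers below a given value shows that a cell count lies in $[\underline n,\bar n]$ except with probability $2e^{-c\varepsilon^2K}$. At most $m$ cells are occupied. Our choice of $K$ makes the total failure probability at most $1/(2m^2)$. We work outside these failures and on the events of Lemmas 5.1 and 5.2.

**Validity.** The substitutions increase the tails of $\alpha_j$, and decrease $D_q$ and $N(A)$. So Theorem 5.3(a), FDR control and the bound $\mathrm{Err}(\hat A_0)\le m_1$ persist.

**Accuracy.** We may assume $\varepsilon\le\eta^d$ and $m_0(\eta/2)^d\ge64\Lambda$. Otherwise $\Delta\ge m_1$ and the claims are trivial.

Lemma 5.1 gives

$$N(\{x^j>a\})\le2(m_0p_j(a)+m_1+\Lambda).\tag{8}$$

By the same lemma, a gap $I$ containing $a$ satisfies

$$m_0\mu_0^j(I)\le2\varepsilon\min\big\{N(\{x^j>a\}),\ N(\{x^j\le a\})\big\}+2\Lambda.\tag{9}$$

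At $a=q(\eta)^j$, condition (2) and Lemma 5.1 give $N(\{x^j\le a\})\le2m\eta+2\Lambda$. The right side of (9) is then at most $m_0\eta/2$. Rounding $q(\eta)$ down to broadcast values therefore yields a vector $q$ with all $w_j\ge\eta/2$.

For this $q$, (8) shows that the substitute for $N(Q_j(a))$ exceeds it by at most $C\varepsilon(m_0p_j(a)+m_1+\Lambda)$. The substitute for $N(Q)$ is at least $N(Q)/(1+\varepsilon)$. With $\tau$ as in the proof of Theorem 5.3(b), condition (6) thus holds with

$$\sigma=C(\tau+\varepsilon\eta^{1-d}),\qquad m_0b=C\big[\kappa(\eta)m_1+\eta^{1-d}(\Lambda/\tau+\varepsilon m_1)\big].$$

Let $A$ be increasing with $V(A)\le m_1$, and let $u=m_0\mu_0(A)$. As before, $u\le V(A)+Cr(m_1)$ and $u\le2m_1+C(\log m)^{d-1}$. Let $A^+$ be the union of the cells meeting $A$, which is increasing.

Moving each coordinate to the upper endpoint of its piece maps $A^+$ into $\bar A$. By (8) and (9), the image of $\mu_0^j$ under this map has tails at most $(1+4\varepsilon)p_j(a)+C(\varepsilon m_1+\Lambda)/m_0$. Then (3) gives

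$$m_0\mu_0(A^+)\le u+C(\varepsilon u+\varepsilon m_1+\Lambda).$$

Applying (7) and (4) to $A^+$ yields $\bar V(A^+)\le V(A)+\Delta/4$. The substitute for $N(A^+)$ is at least $N(A)-2\varepsilon m_1\ge N(A)-\Delta/4$. The score comparisons in the proof of Theorem 5.4 now apply with $A^+$ as the competitor.

**Messages.** A round of step 1 uses $\sum_{i\le m}1/i\le1+\log m$ expected messages. Given the readings, the grids on different axes are independent. The expected number of cells is therefore at most $(4K(1+\log m)+1)^d$, and each cell uses at most $K$ messages. Steps 1 and 2 thus use at most $C\varepsilon^{-2d-2}(\log m)^{2d+1}$ expected messages.

Outside the failure events, either detector selects a region with $V\le N/2$, so at most $2m_1$ sensors announce. The failure events add at most $1/m$ to the expectation. ∎
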